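# The Best Data Partition for Distributed Sketching of Gaussian Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

In distributed sketching for ordinary least squares (OLS), each of $k$ workers can sketch its own subset of $p$ points instead of the whole data set. The excess loss then depends on a divergence between the subset covariances. For Gaussian data in dimension $d$ and a partition fixed in advance, this cheaper estimator is known to be worse on average. This paper asks what happens when the partition is chosen after seeing the features. The answer is governed by $h=4p\log k/d^2$. The best partition removes a vanishing fraction of the divergence when $h\to0$, and almost all of it when $h\to\infty$. In between, we determine the exact remaining fraction as $d,k\to\infty$. For $p\gg d$ it is the root $r<1$ of $r-1-\log r=h$, and for $p$ proportional to $d$ it is given by a convex variational problem. This yields the exact threshold beyond which sketching on partitions outperforms sketching on all data.

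## 1 Introduction

Bartan and Pilanci [2] computed the excess loss of averaged OLS estimators built from Gaussian sketches of a whole data set. Yang, Garner, Shafaei and Lan [1] lower the sketching cost by giving each worker one subset, and they express the resulting loss through a subset divergence $D$. Their estimator is the better one when $D$ is close enough to its minimum $d$. In their Gaussian example, however, the mean of $D$ is always too large.

That example uses a fixed partition, as does the analysis of unsketched averaging in [3]. Yet the loss formula holds for each of the roughly $k^{kp}$ even partitions. We ask how small $D$ is for the best one, and whether that partition reverses the comparison.

Optimized group assignment has been studied in experimental design [4]. The closest mathematical results we know split random vectors [5] or random matrices [6, 7] into two groups. The scale $d^2$ appears in the matrix problem, where [7] gives upper and lower bounds for Gaussian symmetric matrices in operator norm. We treat rank-one summands and a growing number of groups, and obtain matching constants throughout the critical window.

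Our lower bound counts partitions. For the upper bound, we show that one well-balanced subset can be planted in a Gaussian sample at a very small transportation cost, and we repeat this for almost all workers. Treating one class at a time follows Bollobás's approach to coloring random graphs [8]. Strengthening a second moment estimate by concentration goes back to Frieze [9].

## 2 Preliminaries

Let $X\in\mathbb R^{n\times d}$ have i.i.d. rows from $N(0,\mathcal V)$, with $\mathcal V$ invertible, $n=kp$ and $k\ge2$. The labels are $Y=X\alpha_*+E$, where $E$ is independent of $X$ and has i.i.d. centered entries of variance $\sigma^2>0$. The excess loss of an estimator $\hat\alpha$ is the expectation, given $X$, of $\|X\hat\alpha-Y\|^2-\min_\alpha\|X\alpha-Y\|^2$.

A *partition* splits the rows into submatrices $X_1,\dots,X_k\in\mathbb R^{p\times d}$. It may depend on $X$ but not on $E$. We compare two averages of $k$ OLS estimators, built from independent Gaussian sketches with $m$ rows. In $\bar\beta$ every worker sketches $(X,Y)$, and in $\bar\theta$ worker $i$ sketches $(X_i,Y_i)$.

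All limits are taken along sequences with
$$
d\to\infty,\qquad \frac dp\to y\in[0,1),\qquad \frac{4p\log k}{d^2}\to h\in[0,\infty].
$$
Constants $c,C>0$ may depend on fixed parameters but not on the position in the sequence. Matrix norms and Lipschitz constants refer to the Frobenius norm unless marked otherwise.

### 2.1 The Smallest Subset Divergence

The divergence of [1] is
$$
D=\frac1{k^2}\sum_{i,j=1}^k\operatorname{tr}\big[(X_i^TX_i)(X_j^TX_j)^{-1}\big].
$$
It is invariant under invertible linear changes of the features, so we take $\mathcal V=I$. For a fixed partition, [1, Remark 3.4] gives
$$
\Delta:=\mathbb E[D]-d=\Big(1-\frac1k\Big)\frac{d(d+1)}{p-d-1}\asymp\frac{d^2}{p}.
$$
Our object of study is the fraction that remains after optimization,
$$
R=\frac{\min D-d}{\Delta},
$$
where the minimum is over all partitions.

For a matrix $x$ with $t$ rows, let $\Sigma(x)=x^Tx/t$. Let $s_1,\dots,s_d$ be the singular values of $x/\sqrt t$, and put
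$$
g(x)=\operatorname{tr}\Sigma(x)+\operatorname{tr}\Sigma(x)^{-1}-2d=\sum_l(s_l-1/s_l)^2.
$$
Write $\bar g=\frac1k\sum_ig(X_i)$, and let $g_*$ be its minimum over partitions. A standard Gaussian $p\times d$ matrix has $\mathbb Eg=d(d+1)/(p-d-1)$.

**Lemma 2.1.** *Let $\bar\Sigma=\Sigma(X)$ and $U=X\bar\Sigma^{-1/2}$. Every partition satisfies $D-d=\frac1k\sum_ig(U_i)$ and*
$$
\lambda_{\min}(\bar\Sigma)\,(\bar g-g(X))\le D-d\le\lambda_{\max}(\bar\Sigma)\,\bar g .
$$

*Proof.* The matrix $A=\frac1k\sum_i\Sigma(X_i)^{-1}-\bar\Sigma^{-1}$ is positive semidefinite, by operator convexity of the inverse. We have $D-d=\operatorname{tr}(\bar\Sigma A)$ and $\bar g=g(X)+\operatorname{tr}A$, which give the inequalities. Replacing $X$ by $U$ gives the identity. ∎

If $k\to\infty$, the spectrum of $\bar\Sigma$ tends to one and $\mathbb Eg(X)=o(\Delta)$. Hence
$$
R=(1+o_P(1))\,g_*/\Delta+o_P(1).\tag{1}
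$$

### 2.2 Standard Tools

**(F1)** With probability at least $1-2e^{-u^2/2}$, the $t\wedge d$ singular values of a standard Gaussian $t\times d$ matrix lie within $\sqrt{t\wedge d}+u$ of $\sqrt{t\vee d}$ [10].

**(F2)** Let $x$ be standard Gaussian, or $\sqrt H$ times a uniform $H\times d$ matrix with orthonormal columns, where $H>d$. If $F$ is $L$-Lipschitz, then $P(|F(x)-\mathbb EF(x)|>u)\le2e^{-cu^2/L^2}$ [11].

**(F3)** The sorted vector of singular values is a 1-Lipschitz function of the matrix (Mirsky's inequality). Thus, for $0<b<1$, the clipped function
$$
g_b(x)=\sum_l\big(s_l-1/(s_l\vee b)\big)^2\le g(x)
$$
has a square root that is $(1+b^{-2})/\sqrt p$-Lipschitz on $\mathbb R^{p\times d}$.

**(F4)** Let $\pi$ be the standard Gaussian law on $\mathbb R^d$, or the uniform law on the sphere of radius $\sqrt d$ with $d\ge3$. Then $W_2^2(Q,\pi^N)\le C\,\mathrm{KL}(Q\|\pi^N)$ for all $N$ and $Q$. Here $W_2$ is the quadratic Wasserstein distance and $C$ is absolute [12, 13].

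**(F5)** Let $y>0$ and let $x$ be standard Gaussian of size $p\times d$. The eigenvalues of $\Sigma(x)$ have joint density
$$
\mathcal Z^{-1}\prod_l\lambda_l^{(p-d-1)/2}e^{-p\lambda_l/2}\prod_{l<l'}|\lambda_l-\lambda_{l'}|,
$$
and $4d^{-2}\log\mathcal Z$ has a finite limit $c_y$. Their empirical law satisfies a large deviation principle in the weak topology, with speed $d^2/4$ and rate
$$
J_y(\nu)=\frac2y\int\big(\lambda-(1-y)\log\lambda\big)\,d\nu-2\iint\log|\lambda-\lambda'|\,d\nu\,d\nu+c_y .
$$
The rate is convex, has compact level sets, and vanishes only at the Marchenko–Pastur law [14, §5.5]. That law has mean one and inverse mean $1/(1-y)$.

## 3 Main Results

We start from the known loss formulas.

**Theorem 3.1** ([1, 2]). *For $p\ge m>d+1$, the excess losses of $\bar\beta$ and $\bar\theta$ are*
$$
B_\beta=\frac{\sigma^2}{k}\,\frac{(n-d)d}{m-d-1},\qquad B_\theta=\sigma^2\frac{p-d}{m-d-1}D+\sigma^2(D-d).
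$$

**Remark 3.2.** Subtracting the two formulas shows that $B_\theta<B_\beta$ if and only if
$$
\frac{D-d}{\Delta}<\frac{d}{d+1}\cdot\frac{p-d-1}{p+m-2d-1}.\tag{2}
$$
The right side is below one, so a fixed partition loses on average. Whether some partition wins is decided by $R$.

For $0<h<\infty$, let $r_0(h)$ be the root in $(0,1)$ of
$$
r-1-\log r=h.
$$
For $0<y<1$, let $r_y(h)=\frac{1-y}{y}\,(z_y(h)-1)$, where
$$
z_y(h)=\min\Big\{\int\lambda^{-1}d\nu\ :\ \int\lambda\,d\nu\le1,\ \ J_y(\nu)\le h\Big\}\tag{3}
$$
and $\nu$ ranges over probability measures on $[0,\infty)$.

For $y>0$, the function $r_y$ is convex and nonincreasing, with $r_y(0)=1$. It is positive, by Jensen's inequality and $J_y(\delta_1)=\infty$. Uniform laws on short intervals around one show that it tends to zero as $h\to\infty$. In particular, $0<r_y(h)<1$ whenever $0<h<\infty$.

**Theorem 3.3.** *If $k\to\infty$ and $0<h<\infty$, then $R\to r_y(h)$ in probability.*

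The two ends of the window need no assumption on $k$.

**Theorem 3.4.** *For any sequence $k\ge2$, we have $R\to1$ in probability if $h=0$, and $R\to0$ in probability if $h=\infty$.*

These theorems have three consequences.

**(i) The comparison between the estimators has a sharp threshold.** Suppose $k\to\infty$, $y=0$ and $m/p\to\rho\in[0,1]$. By (2), with probability tending to one, some partition has $B_\theta<B_\beta$ if
$$
h>\log(1+\rho)-\frac{\rho}{1+\rho},\tag{4}
$$
and none does if the inequality is strictly reversed. In this regime, $p\log k\ge0.049\,d^2$ suffices for every sketch size. For $y>0$, the threshold is where $r_y(h)=(1-y)/(1+\rho-2y)$.

**(ii) A constant-factor saving requires exponentially many workers.** Relative to the mean of $B_\theta$ for a fixed partition, the best partition saves a fraction of order $(d/p)(1-R)$. This stays away from zero exactly when $y>0$ and $h>0$, which forces $k=e^{\Omega(d)}$. So for $y=0$, the gain in (i) is of lower order than the loss.

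**(iii) Without sketching, the gain is of first order.** The average of the exact local OLS estimators has excess loss $\sigma^2(D-d)$ [1, Claim A.8]. The best partition reduces it from its mean $\sigma^2\Delta$ to $\sigma^2R\Delta$.

Theorem 3.3 is an existence result, and we give no efficient algorithm that attains it. We also do not determine the limit of $R$ when $k$ is bounded and $0<h<\infty$.

## 4 Proof Sketches

This section derives both theorems from claims that are proved in full in the appendices.

### 4.1 Theorem 3.3

We first bound $g_*$ from below. Each worker accounts for a factor of at most $k^p$ in the number of partitions. A union bound then shows that, for every $r<r_y(h)$,
$$
P(g_*\le r\Delta)\to0\tag{5}
$$
(Claim A.1 for $y=0$, and Claim A.2 for $y>0$).

For the upper bound, we take a law $\mu$ on $p\times d$ matrices with small $g$ and with relative entropy slightly below $p\log k$. Planting one $\mu$-distributed subset in the sample moves its law by $o(d/\sqrt k)$ in $W_2$. Planting almost $k$ subsets therefore moves it by $o(d\sqrt k)$ (Claim A.4). After a slight smoothing (Claim A.3), such a displacement changes the mean of $\bar g$ by $o(\Delta)$ (Claim A.5).

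The cost of planting is controlled by the overlap of two random subsets. Large overlaps are handled by an entropy inequality (Claim A.6). Small overlaps are handled by the choice of $\mu$ (Claim A.7 for $y=0$, and Claim A.8 for $y>0$). These last two claims conclude that
$$
\limsup\mathbb E[g_*]/\Delta\le r_y(h).\tag{6}
$$
Since $g_*\ge0$, (5) and (6) imply $g_*/\Delta\to r_y(h)$ in probability. Equation (1) completes the proof.

### 4.2 Theorem 3.4

If $h=0$, Claim B.1 gives $R\ge1-o_P(1)$. Since $\mathbb ER\le1$, the assertion follows.

Let $h=\infty$. By passing to subsequences, it suffices to treat three cases.

*Case 1: $k$ is bounded.* This is Claim B.2.

In the other two cases $k\to\infty$. We divide the workers into groups with sizes in $[k_0,2k_0)$, give each group a fixed share of the rows, and optimize within groups. Then $\mathbb Eg_*$ is at most its largest value over these group sizes.

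*Case 2: $p=o(d^2)$.* Take $k_0=\lceil e^{Ld^2/(4p)}\rceil$ for a fixed $L$. By (6), $\limsup\mathbb Eg_*/\Delta\le r_y(L)$, and we let $L\to\infty$.

*Case 3: $p\ge cd^2$.* Take $k_0=k\wedge d$. The second part of Claim A.7 gives $\mathbb Eg_*/\Delta\to0$.

In Cases 2 and 3, (1) now gives $R\to0$.

## 5 Numerical Values

The tables evaluate the limiting formulas for $p\gg d$. They are not simulations.

| $h$ | 0.01 | 0.1 | 1 | 3 |
|---|---|---|---|---|
| Remaining fraction $r_0(h)$ | 0.865 | 0.617 | 0.159 | 0.019 |

| Sketch ratio $\rho$ | 0.1 | 0.25 | 0.5 | 1 |
|---|---|---|---|---|
| Critical $p\log k/d^2$ from (4) | 0.0011 | 0.0058 | 0.0180 | 0.0483 |

## References

1. L. Yang, B. S. Garner, S. Shafaei and C. Lan. Distributed sketching on data partitions for OLS regression. arXiv:2607.07888, 2026.
2. B. Bartan and M. Pilanci. Distributed sketching for randomized optimization: exact characterization, concentration and lower bounds. arXiv:2203.09755, 2022.
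3. E. Dobriban and Y. Sheng. Distributed linear regression by averaging. *Ann. Statist.*, 2021.
4. D. Bertsimas, M. Johnson and N. Kallus. The power of optimization over randomization in designing experiments involving small samples. *Oper. Res.*, 2015.
5. P. Turner, R. Meka and P. Rigollet. Balancing Gaussian vectors in high dimension. *COLT*, 2020.
6. D. Kunisky and P. Zhang. Average-case matrix discrepancy: asymptotics and online algorithms. Preprint, 2023.
7. A. Maillard. Average-case matrix discrepancy: satisfiability bounds. Preprint, 2024.
8. B. Bollobás. The chromatic number of random graphs. *Combinatorica*, 1988.
9. A. Frieze. On the independence number of random graphs. *Discrete Math.*, 1990.
10. R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, Cambridge, 2012.
11. M. Ledoux. *The Concentration of Measure Phenomenon*. AMS, 2001.
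12. M. Talagrand. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.*, 1996.
13. F. Otto and C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.*, 2000.
14. F. Hiai and D. Petz. *The Semicircle Law, Free Random Variables and Entropy*. AMS, 2000.
15. A. Sankar, D. Spielman and S.-H. Teng. Smoothed analysis of the condition numbers and growth factors of matrices. *SIAM J. Matrix Anal. Appl.*, 2006.
16. P. Diaconis, M. Eaton and S. Lauritzen. Finite de Finetti theorems in linear models and multivariate analysis. *Scand. J. Statist.*, 1992.
17. R. Baraniuk, M. Davenport, R. DeVore and M. Wakin. A simple proof of the restricted isometry property for random matrices. *Constr. Approx.*, 2008.

## A Supporting Claims for Theorem 3.3

We write $\gamma_t$ for the standard Gaussian law on $\mathbb R^{t\times d}$, $\Gamma_d$ for the multivariate gamma function, and $\Psi$ for the digamma function. Claims A.1 and A.3 hold for all $k$. The others assume $k\to\infty$.

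**Claim A.1.** *For $0<r<1$,*
$$
P\Big(g_*\le r\frac{d(d+1)}p\Big)\le\exp\Big(k\Big[p\log k-\frac{d(d+1)}4(r-1-\log r)\Big]\Big).
$$

*Proof.* Let $\ell(\Sigma)=\operatorname{tr}\Sigma-d-\log\det\Sigma$, so that $g=\ell(\Sigma)+\ell(\Sigma^{-1})$. The measure $d\iota=\det\Sigma^{-(d+1)/2}d\Sigma$ on positive definite matrices is invariant under inversion. For a fixed partition, $\Sigma(X_i)$ has $\iota$-density $e^{-p\ell/2}/\mathcal N(p)$, where
$$
\mathcal N(q)=\int e^{-q\ell/2}d\iota=(2e/q)^{qd/2}\,\Gamma_d(q/2).
$$
Choose $\tau$ with $1+2\tau=1/r$. Hölder's inequality and inversion invariance give
$$
\mathbb Ee^{-\tau pg(X_i)/2}=\frac1{\mathcal N(p)}\int e^{-\frac p2[(1+\tau)\ell(\Sigma)+\tau\ell(\Sigma^{-1})]}d\iota\le\frac{\mathcal N(p/r)}{\mathcal N(p)}.
$$
Since $\Psi(a)\le\log a-1/(2a)$,
$$
(\log\mathcal N)'(q)=\frac12\sum_{j=0}^{d-1}\Big[\Psi\Big(\frac{q-j}2\Big)-\log\frac q2\Big]\le-\frac{d(d+1)}{4q}.
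$$
Hence $\mathcal N(p/r)/\mathcal N(p)\le r^{d(d+1)/4}$. Apply Markov's inequality to the $k$ independent subsets, use $2\tau r=1-r$, and sum over at most $k^n$ partitions. ∎

**Claim A.2.** *If $y>0$, $0<h<\infty$ and $1<z<z_y(h)$, then $g_*\ge(z-1-o(1))d$ with probability tending to one.*

*Proof.* Let $\Lambda(u,v)$ be the minimum of $J_y(\nu)$ subject to $\int\lambda^{-1}d\nu\le u$ and $\int\lambda\,d\nu\le v$. It is convex, nonincreasing, and finite near $(z,1)$. By (3), $\Lambda(z,1)>h$.

Take a subgradient $(-a,-b)$ at $(z,1)$, where $a,b\ge0$, and set $\Phi(\nu)=\int(a/\lambda+b\lambda)\,d\nu$. Then
$$
J_y+\Phi\ge\Lambda(z,1)+az+b.
$$
The functional $\Phi$ is nonnegative and lower semicontinuous. Let $\nu_i$ be the empirical eigenvalue law of $\Sigma(X_i)$ for a fixed partition. By (F5) and the upper bound in Varadhan's lemma,
$$
\mathbb Ee^{-d^2\Phi(\nu_i)/4}\le e^{-d^2(\Lambda(z,1)+az+b-o(1))/4}.
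$$
Consider the event that $\operatorname{tr}\bar\Sigma\le(1+\delta)d$ and some partition has $\frac1k\sum_i\operatorname{tr}\Sigma(X_i)^{-1}\le zd$. By Markov's inequality and a union bound, its probability is at most
$$
\exp\Big(\frac{kd^2}4\big[h-\Lambda(z,1)+b\delta+o(1)\big]\Big).
$$
This tends to zero for small fixed $\delta$. Since $\operatorname{tr}\bar\Sigma/d\to1$ in probability, the claim follows. ∎

For a $p\times d$ matrix $x$ and $0<\eta\le1$, write $x^\eta=\sqrt{1-\eta^2}\,x+\eta Z$, where $Z\sim\gamma_p$ is independent of $x$. Part (a) below uses the random test vector idea from smoothed analysis [15].

**Claim A.3.** *Fix $\eta$ and let $q=\lfloor(p-d)/4\rfloor\asymp p$.*

*(a) For every $x$, $\ \mathbb E\,s_{\min}(x^\eta)^{-2q}\le(C/\eta^2)^q$.*

*(b) There is a fixed $b>0$ such that $\mathbb Eg(x^\eta)\le\mathbb Eg_b(x^\eta)+o(\Delta)$, uniformly in $x$.*

*(c) Let $x$ be random with $\mathbb Eg(x)=O(\Delta)$. Suppose $\Sigma(x)\preceq CI$ always, and $\Sigma(x)\succeq cI$ with probability at least $1-e^{-cp}$. Then for small $\eta$,*
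$$
\mathbb Eg(x^\eta)\le\mathbb Eg(x)+C'\eta\Delta+o(\Delta),
$$
*where $C'$ does not depend on $\eta$.*

*Proof.* (a) Let $A=(x^\eta)^Tx^\eta$ and let $v$ be a unit vector. After a rotation, $1/(v^TA^{-1}v)$ is the squared distance from one column of $x^\eta$ to the span of the others. It stochastically dominates $\eta^2\chi^2_{p-d+1}$, so
$$
\mathbb E(v^TA^{-1}v)^q\le\big(2/(\eta^2(p-d))\big)^q.
$$
For uniform $v$, we have $\mathbb E_v(v^TA^{-1}v)^q\ge\lambda_{\max}(A^{-1})^q\,\mathbb Ev_1^{2q}$. Finally,
$$
\mathbb Ev_1^{2q}=\prod_{j=0}^{q-1}\frac{2j+1}{d+2j}\ge\Big(\frac q{e(d+2q)}\Big)^q\ge c^q.
$$

(b) We have
$$
g-g_b\le d\,s_{\min}^{-2}\mathbf 1\{s_{\min}<b\}\le d\,b^{2q-2}s_{\min}^{-2q}.
$$
For $b$ a small multiple of $\eta$, part (a) bounds the expectation by $d\,b^{-2}2^{-q}=o(\Delta)$.

(c) Since $(\lambda-1)^2=\lambda(\lambda+1/\lambda-2)$, we have $\mathbb E\|\Sigma(x)-I\|^2=O(\Delta)$. The difference
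$$
\Sigma(x^\eta)-\Sigma(x)=\eta^2\big(\Sigma(Z)-\Sigma(x)\big)+\eta\sqrt{1-\eta^2}\,\frac{x^TZ+Z^Tx}{p}
$$
therefore has mean square norm $O(\eta^2\Delta)$.

Consider the event that $\Sigma(x)\succeq cI$ and $\|Z\|_{op}\le3\sqrt p$. On it, both covariances are at least $cI/4$, and on such matrices $\sqrt g$ is an $O(1)$-Lipschitz function of $\Sigma$ by (F3). This gives the asserted bound on that event.

The complement has probability $e^{-\Omega(p)}$. Also $g\le\operatorname{tr}\Sigma+d\,s_{\min}^{-2}$, so $\mathbb Eg(x^\eta)^2=O(d^2/\eta^4)$ by (a). By Cauchy–Schwarz, the complement contributes $o(\Delta)$. ∎

We now set up the planting step. Fix $\varepsilon\in(0,1)$ and let $k'=\lfloor(1-\varepsilon)k\rfloor$. For $\varepsilon n\le N\le n$, let $T$ be the size of the intersection of two independent uniform $p$-subsets of $\{1,\dots,N\}$. From $\mathbb E\binom Tt\le\binom pt(p/N)^t$ we get, for $a\ge0$,
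$$
P(T\ge t)\le\Big(\frac{ep}{\varepsilon kt}\Big)^t,\qquad \log\mathbb Ee^{aT}\le\frac{p(e^a-1)}{\varepsilon k}.\tag{7}
$$

**Claim A.4.** *Let $\pi$ be as in (F4), and let $\mu$ be a law on $p\times d$ matrices with exchangeable rows. Let $f_t$ be the density of its first $t$ rows with respect to $\pi^t$, and put $\omega_t=\int f_t^2\,d\pi^t$ and $\omega_0=1$. Suppose that*
$$
\max_{\varepsilon n\le N\le n}\log\mathbb E\,\omega_T=o(d^2/k).\tag{8}
$$
*Then one can couple $X\sim\pi^n$, a partition of $X$, and matrices $B_1,\dots,B_k$, with $B_i\sim\mu$ for $i\le k'$ and $B_i\sim\pi^p$ for $i>k'$, so that*
$$
\sum_i\mathbb E\|X_i-B_i\|^2=o(kd^2).\tag{9}
$$

*Proof.* Let $Q_N$ be the law of $N$ rows in which a uniform $p$-subset $S$ carries a sample from $\mu$ and the other rows are i.i.d. from $\pi$. Its density is the average of $f_p(x_S)$ over $S$. Integrating out the rows outside $S\cap S'$ gives
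$$
\int f_p(x_S)f_p(x_{S'})\,d\pi^N=\omega_{|S\cap S'|}.
$$
By Jensen's inequality, $\mathrm{KL}(Q_N\|\pi^N)\le\log\mathbb E\,\omega_T$. So (F4) yields $W_2(Q_N,\pi^N)=o(d/\sqrt k)$, uniformly in $N$.

Let $Q^{(j)}$ be the law of $n$ rows with $j$ independent samples from $\mu$ planted on uniformly chosen disjoint subsets. Condition on the first $j$ planted subsets and their values. The other $N=n-jp$ rows then have law $\pi^N$ under $Q^{(j)}$ and law $Q_N$ under $Q^{(j+1)}$. Hence $W_2(Q^{(j)},Q^{(j+1)})=o(d/\sqrt k)$ for $j<k'$, and the triangle inequality gives
$$
W_2(\pi^n,Q^{(k')})=o(d\sqrt k).
$$
Take an optimal coupling, and draw the planted positions from their conditional law given the second matrix. Use them as the first $k'$ subsets of both matrices, and split the remaining positions in index order. ∎

Call $\mu$ *realizable* if, for every fixed $\varepsilon$, the conclusion of Claim A.4 holds with Gaussian $\pi$.

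**Claim A.5.** *If $\mu$ is realizable, $B\sim\mu$, and $\eta$ is fixed with $\mathbb Eg(B^\eta)=O(\Delta)$, then $\mathbb Eg_*\le\mathbb Eg(B^\eta)+o(\Delta)$.*

*Proof.* Write $X=\sqrt{1-\eta^2}X'+\eta Z$ with independent standard Gaussian $X',Z$. Apply realizability to $X'$, independently of $Z$, and use the resulting partition for $X$. Smooth $B_i$ with the same rows of $Z$ as $X_i'$. By (F3), (9) and Minkowski's inequality,
$$
\Big(\frac1k\sum_i\mathbb Eg_b(X_i)\Big)^{1/2}\le\Big(\frac1k\sum_i\mathbb Eg(B_i^\eta)\Big)^{1/2}+o(d/\sqrt p).
$$
Claim A.3(b) replaces $g_b$ by $g$ on the left at a cost of $o(\Delta)$. The Gaussian matrices with $i>k'$ contribute $O(\varepsilon\Delta)$ to the average on the right. Let $\varepsilon\to0$. ∎

In the remaining claims, $f_t$ denotes a marginal density with respect to $\gamma_t$.

**Claim A.6.** *Let $0<h<\infty$ and fix $\xi,\zeta>0$. Let $\mu$ have exchangeable rows, with $\mathrm{KL}(\mu\|\gamma_p)\le(1-2\zeta)p\log k$. Suppose there are functions $F_t\ge\log f_t$ and numbers $m_t$ such that, under $\mu$ and uniformly for $\xi p\le t\le p$,*
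$$
P(F_t=\log f_t)\to1,\qquad P(|F_t-m_t|>\delta d^2)\le e^{-c(\delta)d^2}
$$
*for each fixed $\delta>0$ and all large $d$. Then $\mu(\mathcal E)\to1$, where*
$$
\mathcal E=\big\{x: f_{|S|}(x_S)\le k^{(1-\zeta)|S|}\ \text{ for all row sets } S \text{ with } |S|\ge\xi p\big\}.
$$

*Proof.* Let $K_t=\mathbb E_\mu\log f_t$. The increment $K_{t+1}-K_t$ is the mean relative entropy of one row given $t$ others. It is nondecreasing in $t$, by convexity and exchangeability. This gives Han's inequality $K_t\le tK_p/p$.

The negative part of $\log f_t$ has $\mu$-mean at most one, and $\log f_t\ge m_t-\delta d^2$ with probability $1-o(1)$. Therefore $m_t\le\delta d^2+(1+o(1))(K_t+1)$.

Since $t\log k\asymp d^2$ for $t\ge\xi p$, a small fixed $\delta$ makes $m_t+\delta d^2\le(1-\zeta)t\log k$. Each $S$ then violates the condition with probability at most $e^{-cd^2}$. There are at most $2^p$ sets, and $p=o(d^2)$ because $k\to\infty$. ∎

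Suppose we condition $\mu$ on a permutation-invariant subset of $\mathcal E$ of probability at least $1/2$. The new marginal densities are at most $2f_t$. For $t\ge\xi p$ they are also at most $2k^{(1-\zeta)t}$. By (7), the conditioned law satisfies
$$
\mathbb E[\omega_T;\,T\ge\xi p]\le2\sum_{t\ge\xi p}(Ck^{-\zeta})^t=O(k^{-2}).\tag{10}
$$

**Claim A.7.** *Let $y=0$. If $0<h<\infty$, then (6) holds. If instead $p\ge cd^2$ and $k\le2d$, then $\mathbb Eg_*/\Delta\to0$.*

*Proof.* Fix $r\in(r_0(h),1)$ in the first case and any $r\in(0,1)$ in the second. Let $H=\lceil p/(1-r)\rceil$ and $W\sim\gamma_H$. Let $\mu$ be the law of the first $p$ rows of $W\Sigma(W)^{-1/2}$.

*Step 1: the divergence.* Under $\mu$ we have $\mathbb E\operatorname{tr}\Sigma=d$. The inverse Wishart mean gives
$$
\mathbb E\operatorname{tr}\Sigma^{-1}=\frac pH\Big(d+\frac{(H-p)d}{p-d-1}\Big).
$$
Hence
$$
\mathbb E_\mu g=\Big(1-\frac pH\Big)\frac{d(d+1)}{p-d-1}=(r+o(1))\Delta.
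$$
Also $\Sigma\preceq(H/p)I$. Together with (F1), this verifies the hypotheses of Claim A.3(c).

*Step 2: the entropy.* The classical density of a corner of a random orthogonal matrix [16] gives
$$
f_t(w)=\Big(\frac2H\Big)^{td/2}\frac{\Gamma_d(H/2)}{\Gamma_d((H-t)/2)}\det\Big(I-\frac{w^Tw}H\Big)^{(H-t-d-1)/2}e^{\|w\|^2/2}\tag{11}
$$
on $\{w^Tw\prec HI\}$, and zero elsewhere.

Put $a_j=(H-j)/2$ and $b_j=(H-p-j)/2$ for $0\le j<d$. Under $\mu$ with $t=p$, the determinant in (11) is a ratio of Wishart determinants, with mean logarithm $\sum_j[\Psi(b_j)-\Psi(a_j)]$. So $\mathrm{KL}(\mu\|\gamma_p)$ is the sum over $j$ of
$$
\log\frac{\Gamma(a_j)}{\Gamma(b_j)}+\Big(b_0-\frac{d+1}2\Big)\big[\Psi(b_j)-\Psi(a_j)\big]+\frac p2(1-\log a_0).
$$
By Stirling's formula, this term equals
$$
\frac p2\log\frac{a_j}{a_0}+\frac{d+1-j}2\log\frac{a_j}{b_j}+O(1)
=-\frac{(1-r)j}2-\frac{d+1-j}2\log r+o(d).
$$
Thus $\mathrm{KL}(\mu\|\gamma_p)=\frac{d^2}4(r-1-\log r+o(1))$. In the first case, this is at most $(1-2\zeta)p\log k$ for some fixed $\zeta>0$.

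*Step 3: a Lipschitz majorant.* Up to a constant, $\log f_t(w)$ is the sum, over the $t\wedge d$ largest eigenvalues of $w^Tw$, of
$$
\varphi(\lambda)=\frac\lambda2+\frac{H-t-d-1}2\log\Big(1-\frac\lambda H\Big),
\qquad\text{where}\qquad \varphi'(\lambda)=\frac{t+d+1-\lambda}{2(H-\lambda)}.
$$
Keep $\varphi$ on the window $|\lambda-(t+d+1)|\le30\sqrt{td}$, and extend it continuously by constants outside. Since $\varphi$ peaks at the center of the window, this defines $F_t\ge\log f_t$.

In the window, $H-\lambda\ge cp$. So the derivative with respect to a singular value is at most $C\sqrt{t\vee d}\sqrt{td}/p$ in absolute value. By (F3), $F_t$ is $Ctd/p$-Lipschitz.

Under $\gamma_t$, (F1) with $u=3$ gives $P(F_t=\log f_t)\ge0.9$, and Markov's inequality gives $P(f_t\le10)\ge0.9$. The median of $F_t$ is thus at most $\log10$. By (F2),
$$
\int f_t^2\,d\gamma_t\le\int e^{2F_t}d\gamma_t\le C\exp(Ct^2d^2/p^2),\qquad1\le t\le p.\tag{12}
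$$

*Step 4: the overlaps.* Since $d^2/p=O(\log k)$, there is a fixed $\xi>0$ for which (12) is at most $Ck^{t/4}$ whenever $t\le\xi p$. In the second case this holds for all $t\le p$, and we leave $\mu$ unchanged.

In the first case, we apply Claim A.6. Its concentration hypothesis follows from (F2). For $t\ge\xi p$, (F1) places the singular values of $t$ rows from $\mu$ within $5\sqrt d$ of $\sqrt t$ with probability $1-o(1)$. On that event $F_t=\log f_t$. We may therefore condition $\mu$ on $\mathcal E$. Then (10) holds, and (12) changes by a factor of at most four.

Let $t_0=\max(10,p/\sqrt k)$. By (7),
$$
\mathbb E[\omega_T;\,t_0<T\le\xi p]\le C\sum_{t>10}(Ck^{-1/4})^t=O(k^{-2}).
$$
For $1\le t\le t_0$, we have $\omega_t\le Ce^{at}$ with $a=Ct_0d^2/p^2\to0$.

In the first case, we use $\omega_t\le e^{C't}$ for $0\le t\le t_0$. Then (7) gives $\log\mathbb E\omega_T=O(p/k)=o(d^2/k)$.

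In the second case, (7) gives $\log\mathbb E\omega_T=O(1+ap/k)$. This is again $o(d^2/k)$, since $t_0=o(p)$ and $k\le2d$.

So (8) holds and the law is realizable. The conditioning increases nonnegative expectations by a factor of at most $1+o(1)$. Claims A.5 and A.3(c) now give $\limsup\mathbb Eg_*/\Delta\le r+C\eta$. Let $\eta\to0$, and then take the infimum over $r$. ∎

**Claim A.8.** *If $y>0$ and $0<h<\infty$, then (6) holds.*

*Proof.* Here $p\asymp d\asymp\log k$.

*Step 1: a target spectrum.* Fix $z>z_y(h)$. There is a law $\nu$ with a bounded density, supported in some $[c,C]\subset(0,\infty)$, such that
$$
\int\lambda\,d\nu=1,\qquad\int\lambda^{-1}d\nu<z,\qquad J_y(\nu)<h.
$$
To construct it, dilate a minimizer of (3) to mean one, which increases neither $J_y$ nor the objective. Mix in a little of the Marchenko–Pastur law to make $J_y<h$. Condition on a large compact interval in $(0,\infty)$, which changes all integrals little by dominated convergence. Convolve with a narrow uniform law, which does not decrease the double logarithmic integral, by concavity. Finally, restore mean one by a dilation close to the identity.

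Let $\mathcal A$ be the set of $x$ for which $\Sigma(x)$ has spectrum in $[c,C]$ and empirical eigenvalue law within $\delta_d$ of $\nu$ in $W_2$. Here $\delta_d\to0$ slowly enough that $d$ i.i.d. draws from $\nu$ meet this condition with probability $1-o(1)$.

At such draws, the logarithm of the joint density in (F5) is $-\frac{d^2}4(J_y(\nu)+o_P(1))$, by the law of large numbers for U-statistics. The density of the draws themselves is at most $e^{O(d)}$. A change of measure gives
$$
\gamma_p(\mathcal A)\ge e^{-d^2(J_y(\nu)+o(1))/4}.
$$

Let $B\sim\gamma_p(\cdot\mid\mathcal A)$, fix a small $\eta$, and let $\mu$ be the law of $B^\eta$. It is invariant under left and right orthogonal maps. Smoothing preserves $\gamma_p$, so for some fixed $\zeta>0$,
$$
\mathrm{KL}(\mu\|\gamma_p)\le-\log\gamma_p(\mathcal A)\le(1-2\zeta)p\log k.
$$
With probability $1-o(1)$, a sample $x\sim\mu$ satisfies
$$
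\|x\|_{op}\le C\sqrt p,\qquad\|x\|^2=(1+o(1))pd.\tag{13}
$$
Write $a=\sqrt{1-\eta^2}$, and let $B_{[t]}$ be the first $t$ rows of $B$. Then $\|B_{[t]}\|\le C\sqrt{td}$, and
$$
f_t(w)=\eta^{-td}\,e^{-a^2\|w\|^2/(2\eta^2)}\ \mathbb E\exp\frac{2a\langle w,B_{[t]}\rangle-a^2\|B_{[t]}\|^2}{2\eta^2}.\tag{14}
$$

*Step 2: large overlaps.* In the logarithm of (14), replace $\|w\|^2$ by $\min(\|w\|^2,2pd)$. This gives an $O(d)$-Lipschitz, right-invariant function $F_t\ge\log f_t$. By (13), equality holds with probability $1-o(1)$.

By right invariance, we may write $B=OM$ when evaluating $F_t$. Here $O$ is a uniform $p\times d$ matrix with orthonormal columns, and $M$ is an independent diagonal matrix of sorted singular values. By the definition of $\mathcal A$, $M$ is always within $o(d)$ of a fixed matrix $M_0$ with $\|M_0\|_{op}=O(\sqrt p)$.

Replacing $M$ by $M_0$ changes $F_t$ by $o(d^2)$. The result is $O(d)$-Lipschitz in $\sqrt p\,O$ and in the smoothing noise. Two applications of (F2) verify the concentration hypothesis of Claim A.6, so $\mu(\mathcal E)\to1$ for every fixed $\xi$.

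*Step 3: small overlaps.* For $t\le d$, call a $t\times d$ matrix *regular* if its singular values lie in $[(1-\delta)\sqrt d,(1+\delta)\sqrt d]$. By polar decomposition, any two regular matrices are within $2\delta\sqrt{td}$ of each other after a right orthogonal map. By (14), their values of $f_t$ differ by a factor of at most $e^{C\delta td/\eta^2}$. Fix $\delta$ so that this factor is at most $k^{t/10}$.

If $\xi$ is small and $t\le\xi p$, the regular matrices have $\gamma_t$-measure at least $1/2$, by (F1). One of them therefore has $f_t\le2$, and all of them have $f_t\le2k^{t/10}$.

Condition on $x^Tx$ satisfying (13). By left invariance and (F2), each fixed unit vector $v\in\mathbb R^p$ satisfies
$$
\big|\,\|x^Tv\|-\sqrt d\,\big|\le\delta\sqrt d/4
$$
except with probability $e^{-c\delta^2d}$. As in [17], take a union bound over $\delta/8$-nets of the unit spheres of all coordinate subspaces of dimension $\lfloor\xi p\rfloor$. These nets have at most $(C/(\xi\delta))^{\xi p}$ points in total. Thus, for a small fixed $\xi$, every set of at most $\xi p$ rows is regular with probability $1-o(1)$.

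Let $\mu'$ be $\mu$ conditioned on this event and on $\mathcal E$. It has exchangeable rows and is right-invariant. It satisfies (10), and $\omega_t\le4k^{t/10}$ for $t\le\xi p$.

*Step 4: normalizing the rows.* Rescale every row to length $\sqrt d$, and let $\pi$ be uniform on that sphere. This maps $\gamma_t$ to $\pi^t$ and cannot increase $\omega_t$, by Jensen's inequality. By right invariance it also makes $\omega_1=1$. Since $p=k^{o(1)}$, (7) and (10) give
$$
\mathbb E\omega_T\le1+4\sum_{t\ge2}\Big(\frac{ep}{\varepsilon k^{9/10}}\Big)^t+O(k^{-2})=1+O(k^{-3/2}).
$$
So Claim A.4 applies on the sphere.

Restore the row lengths by sampling from their conditional laws. A Gaussian row moves by $O(1)$ in mean square. Under $\mu'$, a row length divided by $\sqrt d$ is bounded, and it tends to one in probability by the concentration in Step 3. Such a row moves by $o(d)$ in mean square. The total cost is $o(nd)=o(kd^2)$, so $\mu'$ is realizable.

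Finally, $\mathbb Eg(B)\le(z-1+o(1))d$. Smoothing twice with $\eta$ equals smoothing once with a parameter at most $2\eta$. Claims A.5 and A.3(c) give $\limsup\mathbb Eg_*/d\le z-1+C\eta$. Let $\eta\to0$ and then $z\downarrow z_y(h)$. Since $\Delta/d\to y/(1-y)$, this is (6). ∎

## B Supporting Claims for Theorem 3.4

**Claim B.1.** *For any sequence $k\ge2$, with probability tending to one,*
$$
\sqrt R\ge1-o(1)-C\sqrt{p\log k}\,/d.
$$

*Proof.* The matrix $U/\sqrt n$ of Lemma 2.1 is uniform with orthonormal columns. For a fixed partition, let $F=(\frac1k\sum_ig_b(U_i))^{1/2}$, so that $F^2\le D-d$.

We have $s_{\min}(U_1)^{-2}\le\lambda_{\max}(\bar\Sigma)\,s_{\min}(X_1)^{-2}$. Claim A.3(a) with $\eta=1$, (F1) and Cauchy–Schwarz give $\mathbb Es_{\min}(U_1)^{-q}\le C^q$. As in Claim A.3(b), a small fixed $b$ then gives $\mathbb EF^2=\Delta-o(\Delta)$.

By (F3), $F$ is $C/\sqrt n$-Lipschitz in $U$. So (F2) gives $\operatorname{Var}F=O(1/n)=o(\Delta)$, and hence $\mathbb EF=(1-o(1))\sqrt\Delta$. It also gives
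$$
P\big(F<\mathbb EF-C\sqrt{\log k}\big)\le2k^{-2n}.
$$
Sum over at most $k^n$ partitions and divide by $\sqrt\Delta\asymp d/\sqrt p$. ∎

**Claim B.2.** *If $k$ is bounded and $p/d^2\to\infty$, then $R\to0$ in probability.*

*Proof.* Split the rows $u_l$ of $U$ into $p$ groups of size $k$, and assign each group to the workers by one of its $k$ cyclic shifts. The tuple $(\Sigma(U_i))_{i\le k}$ is a sum of $p$ group contributions in a space of dimension at most $kd^2$. Each contribution has squared norm at most $k\max_l\|u_l\|^4/p^2$. Mixing the shifts uniformly in every group gives $(I,\dots,I)$.

By the Shapley–Folkman lemma, the same point is obtained with at most $kd^2$ groups mixed and the others assigned a single shift. Round the mixed groups independently, according to their mixing weights. Some outcome satisfies
$$
\sum_i\|\Sigma(U_i)-I\|^2\le\frac{k^2d^2\max_l\|u_l\|^4}{p^2}=O_P\Big(\frac{d^2(d+\log p)^2}{p^2}\Big)=o_P(\Delta).
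$$
Since $\Delta\to0$, all eigenvalues of these matrices exceed $1/2$ with probability tending to one. In that case $g(U_i)\le2\|\Sigma(U_i)-I\|^2$, and Lemma 2.1 proves the claim. ∎
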